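# Pareto GANs Extrapolate: A Sharp Threshold and an Optimal Window for Root-Energy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto GAN feeds heavy-tailed noise to a ReLU network and trains it with the energy distance of the metric $|x-y|^{1/\gamma}$. Its purpose is to predict events more extreme than any in the training data. Existing theory describes the tails that such a generator can express, but not the tails that it learns. We settle the statistical side of this question for data in any dimension with a Pareto-type tail of index $\xi$.

Suppose that the generator's slope at infinity and the average effect of its biases are constrained. If $\gamma>\xi/2$, minimizing the loss recovers the probabilities of joint extreme events with vanishing relative error, uniformly over arbitrarily high levels. If $\gamma\le\xi/2$, every generator with finite loss has lost the tail. Under a second-order condition we find the exact exponent of the error. It is minimax optimal precisely when $2\xi/3\le\gamma\le\xi$, a window disjoint from the range $\gamma>\xi$ originally proposed. Finally, we give a training rule that needs no threshold and handles unknown, unequal marginal tail indexes at a logarithmic cost.

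## 1 INTRODUCTION

A generative model of floods or financial losses is most valuable where there are no data. It should assign the right probability to an event that has never been observed, including an event in which several variables are large together.

Huster et al. (2021) designed the Pareto GAN for this task. They matched the tail index of the noise to the tail index $\xi$ of the data. They also replaced the Euclidean distance in the loss by its $\gamma$-th root, taking $\gamma>\xi$ so that all expected distances are finite.

Does training then find the right tail? Matching the index does not settle this. A network can change its slope far beyond the largest observation, which rescales all sufficiently rare probabilities and barely changes the loss. The loss is also computed on the whole sample, with nothing to mark where the tail begins.

We show that training does find the tail, and we determine how its accuracy depends on $\gamma$. In section 4 we bound the distance of a generator from its own limiting tail in terms of the average effect of its biases. The bound does not depend on the size of the network. In section 5 we view the root-energy distance as a weighted least-squares criterion over spatial scales, with weights set by $\gamma$. This leads to Table 1.

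**Table 1.** Relative tail error $n^{-\kappa}$ from $n$ samples. Here $s=\xi/\gamma$, and $\rho$ is the second-order parameter of the data.

| Root | Exponent $\kappa$ | Outcome |
|---|---|---|
| $\gamma>\xi$ | $\rho/(2\rho+2-s)$ | consistent, suboptimal |
| $2\xi/3\le\gamma\le\xi$ | $\rho/(2\rho+1)$ | minimax optimal |
| $\xi/2<\gamma<2\xi/3$ | $\rho(2-s)/(\rho+2-s)$ | consistent, suboptimal |
| $\gamma\le\xi/2$ | none | the tail is lost |

The table refers to the worst generator whose loss is within $1/n$ of the minimum. We prove matching upper and lower bounds in every row, up to logarithms at the two ends of the window. The exponents do not depend on the dimension, and the data need not have a density. Section 6 treats unknown and unequal tail indexes.

## 2 PRELIMINARIES

### 2.1 Pareto GANs

Fix $\xi>0$ and $\gamma\ge1$, and write
$$\alpha=1/\xi,\qquad q=1/\gamma,\qquad s=\xi/\gamma=q/\alpha .$$

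**Definition 1.** A *generator* is a ReLU network $f:\mathbb R^m\to\mathbb R^d$ of any width, depth and latent dimension $m$. Its input $Z$ has independent coordinates $Z_j=m^{-\xi}(U_j^{-\xi}-1)$, with $U_j$ uniform on $(0,1)$. The law of $f(Z)$ is $Q_f$.

This is generalized Pareto noise, up to a factor that the first layer can absorb.

**Definition 2.** For independent $X,X'\sim Q$ and $Y,Y'\sim P$, the *root-energy distance* is
$$\mathcal E(Q,P)=\mathbb E\big[\,|X-Y'|^q+|X'-Y|^q-|X-X'|^q-|Y-Y'|^q\,\big].$$
The training loss is $L(Q)=\mathcal E(Q,\hat P)$, where $\hat P$ is the empirical law of $n\ge2$ independent observations.

We keep the four terms under one expectation, as they appear in a minibatch. Their sum can be integrable when the separate terms are not.

### 2.2 Tail distributions and tail error

For a measure $P$ and $t>0$, let $P_t=t^\alpha P(t\,\cdot)$. Thus $P_t\varphi=t^\alpha\int\varphi(x/t)\,dP(x)$. Let $\mathcal L$ be the set of 1-Lipschitz functions that are bounded by 1 and vanish on the unit ball. Put
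$$\Delta_t(P,\mu)=\sup_{\varphi\in\mathcal L}|P_t\varphi-\mu\varphi| .$$

**Definition 3.** A law $P$ is of *Pareto type* with constant $K$ if $P(|x|>t)\le Kt^{-\alpha}$ for all $t>0$, and $\Delta_t(P,\mu)\to0$ as $t\to\infty$ for a nonzero measure $\mu$ on $\mathbb R^d\setminus\{0\}$. It belongs to $\mathcal P(\rho,K)$ if also $\Delta_t(P,\mu)\le Kt^{-\rho\alpha}$ for $t\ge1$.

This is multivariate regular variation with a pure power normalization. The *tail measure* $\mu$ satisfies $\mu_t=\mu$ and $\mu(|x|>1)\le K$, and its angular part is arbitrary. The class $\mathcal P(\rho,K)$ is a weak multivariate form of the second-order class of Hall and Welsh (1984).

**Definition 4.** Let $\mathcal S$ consist of the functions $c+g$, where $c$ is a constant and $|c|+\|g\|_{H^{d+1}(\mathbb R^d)}\le1$ in the Sobolev norm. Let $\mathcal S_0$ consist of those that vanish on the unit ball. The *tail error* is
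$$\operatorname{Err}(Q,P)=\sup_{t>0}\ \sup_{\varphi\in\mathcal S_0}|Q_t\varphi-P_t\varphi| .$$

Events at level $t$ have probability of order $t^{-\alpha}$. So Err measures the relative error on smoothed events, at all levels at once.

## 3 RELATED WORK

Most theory for heavy-tailed generators concerns representation (Jaini et al., 2020; Huster et al., 2021; Allouche et al., 2022). Lafon et al. (2023) show that a ReLU network with independent heavy-tailed inputs has a discrete angular measure. Our Proposition 1 is a version of this with a rate that is uniform over networks. Girard et al. (2024) approximate general extremal dependence by increasing the latent dimension, an idea we use in Proposition 3. The survey of Engelke et al. (2026) notes that such approaches carry no guarantee that extremal dependence is learned.

Other methods choose a threshold and model the exceedances separately (Lhaut et al., 2026). The closest statistical results we know are of this kind. Gupta and Deo (2026) prove rates for a spliced generator, assuming an error bound for its angular learner. Cherkaoui et al. (2026) prove rates for a radial correction applied after training, which leaves angular errors in place. We analyze one network trained on the full sample, and derive the angular accuracy from the loss.

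Brehmer and Strokorb (2019) show that proper scores cannot separate tail behaviors over unrestricted convex classes, which is why we constrain the generator. Bladt and Øhlenschlæger (2026) instead apply scores to normalized upper order statistics.

Several of our tools are known. Kernel embeddings for energy distances need only half a moment (Sejdinovic et al., 2013), and Janson (2019) studies related cancellations. The oracle-inequality approach to GANs follows Liang (2021). The rate $n^{-\rho/(2\rho+1)}$ and its two-point lower bound go back to Hall and Welsh (1984). Section 6 uses the discrepancy principle of Morozov (1966).

## 4 THE ASYMPTOTIC BEHAVIOR OF CONSTRAINED GENERATORS

### 4.1 Generators with small bias size

Setting all biases of $f$ to zero gives the homogeneous network $f^0(z)=\lim_{\lambda\to\infty}f(\lambda z)/\lambda$. Fix $p\ge1$ with $\alpha<p<\alpha+1$, and let $\pi(x)=|x|^{p-1}x$.

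**Definition 5.** The *bias size* of $f$ is
$$b(f)=\mathbb E\,\big|\pi(f(Z))-\pi(f^0(Z))\big| .$$
The class $\mathcal G(A,B)$ consists of all generators for which $b(f)\le B$ and $f^0$ is $A$-Lipschitz from $(\mathbb R_+^m,\|\cdot\|_\infty)$ to $\mathbb R^d$.

**Remark 1.** The difference $f-f^0$ is bounded and $p-1<\alpha$, so every ReLU network lies in some $\mathcal G(A,B)$. When $\xi>1$ we may take $p=1$. Then $b(f)$ is the mean distance by which the biases move the output.

Let $r_0=\min(\alpha,p-\alpha)$, which is less than 1, and fix $r\in(0,r_0)$. When $\rho$ is specified, we assume $0<\rho\alpha<r_0$ and take $r=\rho\alpha$. A suitable $p$ exists for every $\rho<\min(1,\xi)$. Constants $c,C>0$ depend only on $d,\xi,\gamma,p,r,A,K$.

Write $v_j=f^0(e_j)$. Let $\mu_f$ be the average over $j\le m$ of the images of $\alpha z^{-\alpha-1}dz$ under $z\mapsto zv_j$, restricted to $\mathbb R^d\setminus\{0\}$.

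**Proposition 1.** *For every $f\in\mathcal G(A,B)$ and $t\ge1$,*
$$\Delta_t(Q_f,\mu_f)\le 2Bt^{\alpha-p}+Ct^{-r}.$$

Beyond the level $B^{1/(p-\alpha)}$, the generator must therefore look nearly the same at all scales. All proofs are in the appendix.

### 4.2 From one scale to all scales

For $P$ of Pareto type and $T\ge1$, define
$$D(T)=T^{-r}+\sup_{t\ge T}\sum_{j\ge0}2^{-j(p-\alpha)}\Delta_{t/2^j}(P,\mu).$$
Since $\Delta_t\le2K$ for all $t>0$, dominated convergence gives $D(T)\to0$. On $\mathcal P(\rho,K)$ we have $D(T)\le CT^{-r}$.

**Proposition 2.** *Let $\gamma>\xi/2$. For every $f\in\mathcal G(A,B)$ and $T\ge1$,*
$$\operatorname{Err}(Q_f,P)\le C\Big(T^{\alpha-q/2}\,\mathcal E(Q_f,P)^{1/2}+BT^{\alpha-p}+D(T)\Big).$$

The energy distance controls the levels up to $T$, and Proposition 1 carries that control to infinity. The bound holds however $f$ was obtained. To use it, we need the constraint to leave room for a good fit.

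**Proposition 3.** *Let $\gamma>\xi/2$ and $A\ge2\mu(|x|>1)^\xi$. There is a constant $C_0$ such that, for every $T\ge1$, some $f\in\mathcal G(A,\,C_0D(T)T^{p-\alpha})$ satisfies*
$$\mathcal E(Q_f,P)^{1/2}\le C_0D(T)\,T^{q/2-\alpha}.$$

## 5 LEARNING TAILS WITH THE ROOT-ENERGY DISTANCE

From now on $A\ge2K^\xi$.

**Definition 6.** A generator $f\in\mathcal G(A,B)$ is *trained* if
$$L(Q_f)\le\inf_{g\in\mathcal G(A,B)}L(Q_g)+1/n .$$

The tolerance is the usual statistical one. For $\gamma>\xi$, the true distribution itself has expected loss of order $1/n$.

### 5.1 The threshold for consistency

For $1\le u\le n$, set
$$\sigma_n(u)=\begin{cases}u^{1-s/2}n^{-1/2},& s<1,\\ (u\log n/n)^{1/2},& s=1,\\ (u/n)^{1/2},&1<s<3/2,\\ (u/n)^{1/2}\log(en/u),& s=3/2,\\ (u/n)^{2-s},&3/2<s<2.\end{cases}$$

**Proposition 4.** *Let $P$ be of Pareto type with constant $K$, and let $\gamma>\xi/2$. Suppose that $1\le T\le n^\xi$ and $\omega:=BT^{\alpha-p}\ge C_0D(T)$. There is a random variable $\sigma\ge0$ with $\mathbb E\sigma\le C\sigma_n(T^\alpha)$ such that every trained generator satisfies*
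$$\operatorname{Err}(Q_f,P)\le C(\omega+\sigma).$$

**Theorem 1.** *Let $P$ be any law of Pareto type with constant $K$.*

*(a) Let $\gamma>\xi/2$. Let $B=B_n\to\infty$, with $u_n=B_n^{\alpha/(p-\alpha)}\le n$ and $\sigma_n(u_n)\to0$. Then trained generators $f_n$ satisfy $\operatorname{Err}(Q_{f_n},P)\to0$ in probability. Moreover, let $R$ be a Borel set bounded away from the origin, with $\mu(\partial R)=0<\mu(R)$. For every $t_n\to\infty$,*
$$\sup_{t\ge t_n}\left|\frac{Q_{f_n}(tR)}{P(tR)}-1\right|\to0\quad\text{in probability}.$$

*(b) Let $\gamma\le\xi/2$. For every sample, every generator with finite training loss satisfies $Q_f(tR)/P(tR)\to0$ as $t\to\infty$, for all such $R$. This includes every trained generator.*

The choice $B_n=\log n$ always works in part (a). Part (b) is in line with an experiment of Huster et al. (2021), in which training with $\gamma=1$ on tail indexes as large as 3 often removed one side of a marginal tail.

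### 5.2 The optimal window

**Theorem 2.** *Let $\gamma>\xi/2$, let $\kappa$ be as in Table 1, and let $n$ be sufficiently large.*

*(a) Take $T=n^{\kappa/r}$ and $B=C_1T^{p-\alpha-r}$, for a suitable constant $C_1$. For every $P\in\mathcal P(\rho,K)$, the tail errors of all trained generators are bounded by one random variable of mean at most $Cn^{-\kappa}$. An extra factor $\log n$ is allowed when $\gamma\in\{\xi,2\xi/3\}$.*

*(b) For every $B\ge0$ there is a $P\in\mathcal P(\rho,K)$ for which, with probability at least $c$, some trained generator has $\operatorname{Err}(Q_f,P)\ge cn^{-\kappa}$. When $\gamma<2\xi/3$, this holds with "every" in place of "some".*

*(c) For every estimator $\tilde Q$ there is a $P\in\mathcal P(\rho,K)$ for which $\operatorname{Err}(\tilde Q,P)\ge cn^{-\rho/(2\rho+1)}$ with probability at least $c$.*

To see why there is a window, consider formula (1) in the appendix. Roughly speaking, it writes the loss as an integral over $\log t$ of the squared relative error at level $t$, with weight $t^{q-2\alpha}$. The sampling variance at that level is $t^\alpha/n$. The weight is thus the inverse of the variance exactly when $\gamma=\xi$.

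For larger $\gamma$, a sizable tail error costs less than the sampling noise in the bulk. For somewhat smaller $\gamma$ no accuracy is lost, because the constraint prevents the generator from following noise at high levels. Below $2\xi/3$, the few largest observations pull the whole fitted tail with them, and their influence obeys a stable limit law. At $\xi/2$ the weights cease to be integrable.

**Remark 2.** Huster et al. (2021) use $\gamma=2$ or $\gamma=\xi+1$. For $\xi=1$ and $\rho=1/2$, either choice gives $n^{-1/5}$, while $\gamma=1$ gives $n^{-1/4}$ up to a logarithm. Our lower bound for $\gamma>\xi$ concerns what a loss within $1/n$ of the minimum guarantees. It does not rule out better accuracy for exact minimizers.

## 6 LEARNING WITH UNKNOWN MARGINAL TAIL INDEXES

Since $\gamma\ge1$, the optimal window is available only when $\xi\ge1$. A power map removes this restriction, and also allows the marginal indexes to differ.

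Write $\mathit{pow}(x,\beta)_i=\operatorname{sign}(x_i)|x_i|^{\beta_i}$. Let the data $W$ have marginal tail indexes $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$, all positive. Assume that the law of $\mathit{pow}(W,1/\boldsymbol\xi)$ belongs to $\mathcal P(\rho,K)$ with $\xi=1$, where $0<\rho<p-1<1$. Given estimates $\hat{\boldsymbol\xi}$ from an independent sample, we proceed as follows.

1. Apply $\mathit{pow}(\cdot,1/\hat{\boldsymbol\xi})$ to the training data. Use noise of index 1 and the loss with $\gamma=1$.
2. Among generators with $A$-Lipschitz $f^0$ and loss at most $(\log n)^2/n$, choose one whose bias size is within 1 of the infimum.
3. Output $\hat W=\mathit{pow}(f(Z),\hat{\boldsymbol\xi})$.

This is the multivariate generator of Huster et al. (2021), with the loss evaluated before the power layer. The rule uses neither $\rho$ nor a threshold.

**Theorem 3.** *Suppose that $\max_i|\hat\xi_i-\xi_i|\le\delta_n$ with probability tending to one, where $1/n\le\delta_n=o(1/\log^2n)$. Let $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. With probability tending to one, step 2 is feasible and, for all $1\le t\le e^{1/\delta_n}$,*
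$$t\left|\mathbb E\varphi\Big(\tfrac{\mathit{pow}(\hat W,1/\boldsymbol\xi)}t\Big)-\mathbb E\varphi\Big(\tfrac{\mathit{pow}(W,1/\boldsymbol\xi)}t\Big)\right|\le C'\left[\Big(\frac{\log^2n}{n}\Big)^{\frac{\rho}{2\rho+1}}+\delta_n(\log^2n+\log t)\right].$$
*The expectations are over fresh draws, and $C'$ may also depend on $\varphi$ and $\boldsymbol\xi$.*

If the marginals satisfy the classical second-order condition with the same $\rho$, adaptive index estimators give $\delta_n=n^{-\rho/(2\rho+1)}$ up to logarithms (Carpentier and Kim, 2015). The rule then has the optimal exponent for events of probability $n^{-M}$, for every fixed $M$. It remains consistent as long as $\log t=o(1/\delta_n)$.

## 7 CONCLUSIONS

A Pareto GAN with controlled slope and bias size learns multivariate tails beyond the range of its data exactly when $\gamma>\xi/2$. It is guaranteed the best possible exponent exactly when $2\xi/3\le\gamma\le\xi$. The simplest optimal choice is to standardize to tail index 1 and use the ordinary energy distance.

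These results concern generators that attain a small loss. We have not shown that gradient descent finds them, and we have not bounded the network size they require.

## A DEFINITIONS

### A.1 The energy norm

Let $k(x,y)=|x|^q+|y|^q-|x-y|^q$. Since $q\le1$, we have $0\le k(x,y)\le2\min(|x|,|y|)^q$. The bracket in Definition 2 equals
$$k(X,X')+k(Y,Y')-k(X,Y')-k(X',Y).$$
For finite signed measures with a finite moment of order $q/2$, put $\langle H,H'\rangle=\iint k\,dH\,dH'$ and $\|H\|^2=\langle H,H\rangle$. When $s<2$, all the laws we use have this moment, and $\mathcal E(Q,P)=\|Q-P\|^2$. Note that $\|\delta_x\|^2=2|x|^q$.

Write $\tilde H(w)=\int(e^{iw\cdot x}-1)\,dH(x)$. Let $m_H(t)$ be the function $w\mapsto\tilde H(w/t)$, viewed in $L^2$ of the standard Gaussian measure, whose norm we denote by $\|\cdot\|_2$. The identity $|x|^q=c\int(1-\cos w\cdot x)|w|^{-d-q}dw$ (Székely and Rizzo, 2013) and Fubini's theorem give
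$$\|H\|^2=c\int|\tilde H(w)|^2|w|^{-d-q}dw=c'\int_0^\infty\|m_H(t)\|_2^2\,t^{q-1}dt.\tag{1}$$
Polarization gives the corresponding formula for $\langle H,H'\rangle$.

If $H$ has total mass zero, then Fourier inversion, Cauchy–Schwarz and (1) give
$$|H_t\varphi|\le Ct^{\alpha-q/2}\|H\|\qquad(\varphi\in\mathcal S,\ t>0).\tag{2}$$
By Sobolev embedding, the functions in $\mathcal S$ are uniformly bounded and uniformly Lipschitz. In particular $\mathcal S_0\subset C\mathcal L$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $\{|x|\le1\}$ and to 0 on $\{|x|\ge2\}$. Let $a=\alpha$ if $\alpha<1$, and $a=3/4$ otherwise. If $s<2$, then $2a>q$.

**Lemma 1.** *Let $H=Q-P$ be a difference of laws. Suppose that $|H_t\varphi|\le\eta$ for all $\varphi\in\mathcal S_0$ and $t\ge T$, and also for all $\varphi\in\mathcal S$ and $t\in[T,2T]$. Then*
$$\|m_H(t)\|_2\le C\eta\,T^{-\alpha}(T/t)^a\qquad(t\ge T).$$
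*If $\alpha<1$, then for any two laws $\|m_H(t)\|_2\le Ct^{-\alpha}\operatorname{Err}(Q,P)$ for all $t>0$.*

*Proof.* The norm $\|m_H(t)\|_2$ is the supremum of $\int\zeta(x/t)\,dH$, where $\zeta(x)$ is the real inner product of $w\mapsto e^{iw\cdot x}-1$ with a unit vector of the Gaussian $L^2$ space. These functions vanish at 0, lie in $C\mathcal S$, and have uniformly bounded derivatives of each order.

Write $t=2^Jt_0$ with $t_0\in[T,2T)$. Telescoping gives
$$\zeta(x/t)=2^{-J}\psi(x/t_0)+\sum_{j=0}^J2^{j-J}\psi_j\big(x/(2^jt_0)\big).$$
Here $\psi(x)=2^J\zeta(2^{-J}x)\chi(x)$ and $\psi_J=\zeta(1-\chi)$, while for $j<J$,
$$\psi_j(x)=2^{J-j}\zeta(2^{j-J}x)\,[\chi(x/2)-\chi(x)].$$
We have $\psi\in C\mathcal S$ and $\psi_j\in C\mathcal S_0$. Hence
$$\|m_H(t)\|_2\le C\eta\sum_{j=0}^J2^{j-J}(2^jt_0)^{-\alpha},$$
which gives the first claim.

For the second claim, fix $t$ and let $J\to\infty$ in the same decomposition. The integral of the term with $\psi$ is at most $C2^{-J}$, and the other terms involve only $\mathcal S_0$. ∎

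### A.2 A transport cost

With $M=\max(|x|,|y|)$, we have
$$\tfrac12M^{p-1}|x-y|\le|\pi(x)-\pi(y)|\le pM^{p-1}|x-y|.\tag{3}$$
The upper bound is the mean value inequality. The lower bound follows from $(\pi(x)-\pi(y))\cdot(x-y)\ge\frac12(|x|^{p-1}+|y|^{p-1})|x-y|^2$.

Define the metric $\tau(x,y)=\min(1,|\pi(x)-\pi(y)|)$. Let $\mathcal L_\tau$ be the set of functions that are 1-Lipschitz for $\tau$ and vanish at 0. Define $\Delta_t^\tau$ as $\Delta_t$, with $\mathcal L_\tau$ in place of $\mathcal L$. By (3), $\mathcal L\subset2\mathcal L_\tau$.

**Lemma 2.** *If $P$ is of Pareto type, then $\Delta_t^\tau(P,\mu)\le CD(T)$ for all $t\ge T$.*

*Proof.* Any $\varphi\in\mathcal L_\tau$ can be written as $\varphi(x)=\sum_{j\ge0}2^{-jp}\psi_j(2^jx)$. Here $\psi_0=\varphi(1-\chi)$, and
$$\psi_j(y)=2^{jp}\varphi(2^{-j}y)[\chi(y/2)-\chi(y)]\qquad(j\ge1).$$
Each $\psi_j$ lies in $C\mathcal L$. Now use $(P_t-\mu)[\psi_j(2^j\cdot)]=2^{j\alpha}(P_{t/2^j}-\mu)\psi_j$ and sum over $j$. ∎

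## B PROOFS

### B.1 Proof of Proposition 1

We prove the stronger bound
$$\Delta^\tau_t(Q_f,\mu_f)\le Bt^{\alpha-p}+Ct^{-r}.\tag{4}$$
Fix $\varphi\in\mathcal L_\tau$. We make three replacements in $t^\alpha\mathbb E\varphi(f(Z)/t)$.

*Removing the biases.* Replacing $f$ by $f^0$ costs at most $t^{\alpha-p}b(f)$.

*Keeping only the largest input.* Let $Z_{(1)}=Z_J$ be the largest coordinate and $Z_{(2)}$ the second largest, with $Z_{(2)}=0$ if $m=1$. The index $J$ is uniform and independent of $Z_{(1)}$. Each coordinate has distribution function $F(z)=1-m^{-1}(m^{-\xi}+z)^{-\alpha}$. Therefore $\Pr(Z_{(1)}>z)\le z^{-\alpha}$. For $m\ge2$, the joint density of $(Z_{(2)},Z_{(1)})$ at $(y,z)$ is at most $\alpha^2(yz)^{-\alpha-1}$.

We have $|f^0(Z)-Z_{(1)}v_J|\le AZ_{(2)}$, and both vectors have norm at most $AZ_{(1)}$. Put $\theta=(\alpha+r)/p<1$. By (3) and $\min(1,x)\le x^\theta$, replacing $f^0(Z)$ by $Z_{(1)}v_J$ costs at most
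$$Ct^{-r}\,\mathbb E\big(Z_{(2)}Z_{(1)}^{p-1}\big)^\theta .$$
The part of this expectation on $\{Z_{(2)}\le1\}$ is bounded, because $\theta(p-1)<\alpha$. The rest is at most $C\int_1^\infty y^{r-\alpha-1}dy<\infty$.

*Passing to an exact power law.* The density of $Z_{(1)}$ is $\alpha(m^{-\xi}+z)^{-\alpha-1}F(z)^{m-1}$. Since $r<\min(1,\alpha)$, it differs from $\alpha z^{-\alpha-1}$ by at most $Cz^{-\alpha-1-r}$, for all $z>0$ and all $m$. Also $|\varphi(zv_j)|\le C\min(1,z^p)$. The last replacement therefore costs at most
$$Ct^\alpha\int_0^\infty\min(1,(z/t)^p)\,z^{-\alpha-1-r}dz\le Ct^{-r},$$
since $\alpha+r<p$. What remains is $\mu_f\varphi$. ∎

### B.2 Proof of Proposition 2

Let $H=Q_f-P$ and $\varphi\in\mathcal S_0$. For $t\le T$, use (2) and $\alpha>q/2$.

For $t>T$, Proposition 1 and the definition of $D$ show that both $H_t\varphi$ and $H_T\varphi$ lie within $C(BT^{\alpha-p}+D(T))$ of $(\mu_f-\mu)\varphi$. Bounding $H_T\varphi$ by (2) completes the proof. ∎

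### B.3 Proof of Proposition 3

Write $D=D(T)$.

*Step 1: a network without biases.* By homogeneity, $\mu$ is a probability mixture of the images of $\alpha z^{-\alpha-1}dz$ under $z\mapsto zv$, over vectors with $|v|=\mu(|x|>1)^\xi\le A/2$. The maps
$$v\mapsto\int\varphi(zv)\,\alpha z^{-\alpha-1}dz,\qquad\varphi\in\mathcal L_\tau,$$
are uniformly bounded and equicontinuous on this sphere. Indeed, $\int\tau(zv,zv')z^{-\alpha-1}dz\to0$ as $v'\to v$, by dominated convergence.

We can therefore replace the mixing law by the uniform law on finitely many points $v_1,\dots,v_m$, with $m\ge2$, while changing each $\mu\varphi$ by at most $D$. Define
$$h(z)=\sum_{j=1}^m v_j\big(z_j-\max_{i\ne j}z_i\big)_+ .$$
This function is piecewise linear and homogeneous, and $h(e_j)=v_j$. At most one summand is nonzero at any point, so $h$ is $A$-Lipschitz. By (4) and Lemma 2,
$$|(Q_h-P)_t\varphi|\le CD\qquad(\varphi\in\mathcal L_\tau,\ t\ge T).\tag{5}$$

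*Step 2: correcting the bulk.* Apply Kantorovich duality to (5) at $t=T$. It gives a coupling of $X\sim P$ and $Z$ such that $Y=h(Z)$ satisfies $\mathbb E\tau(X/T,Y/T)\le CDT^{-\alpha}$. Set $X'=X$ if $|\pi(X)-\pi(Y)|\le T^p$, and $X'=Y$ otherwise. Then
$$\Pr(X'\ne X)\le CDT^{-\alpha},\qquad\mathbb E|\pi(X')-\pi(Y)|\le CDT^{p-\alpha}.\tag{6}$$
Also $|X'-Y|\le2T$, since (3) gives $|\pi(x)-\pi(y)|\ge(|x-y|/2)^p$.

Let $H=\operatorname{law}(X')-P$. The first bound in (6) gives $|H_t\varphi|\le CD$ for $\varphi\in\mathcal S$ and $t\le2T$. It also gives $\|m_H(t)\|_2\le CDT^{-\alpha}$ for all $t$. The second bound in (6), together with (5), gives $|H_t\varphi|\le CD$ for $\varphi\in\mathcal S_0$ and $t\ge T$. By Lemma 1 and (1),
$$\|H\|^2\le CD^2T^{-2\alpha}\int_0^\infty\min(1,T/t)^{2a}\,t^{q-1}dt\le CD^2T^{q-2\alpha}.$$

*Step 3: realizing the correction by a network.* We claim that the law of $(Z,X'-Y)$ is a weak limit of laws of $(Z,g_i(Z))$, where each $g_i$ is continuous, piecewise linear, compactly supported and bounded by $2T$.

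To see this, partition $\mathbb R^m$ into small cubes. The law of $Z$ has no atoms. On each cube of positive probability, there is thus a measurable map taking the conditional law of $Z$ to the conditional law of $X'-Y$. The resulting joint laws converge weakly as the cubes shrink. Each such map is a limit in probability of compactly supported continuous maps into the ball of radius $2T$. Linear interpolation on a fine triangulation proves the claim.

The function $f_i=h+g_i$ is a ReLU network (Arora et al., 2018, Theorem 2.1), and $f_i^0=h$. By (3),
$$|\pi(f_i(Z))-\pi(Y)|\le CT(|Y|+2T)^{p-1},$$
and the right side is integrable. Uniform integrability gives $b(f_i)\to\mathbb E|\pi(X')-\pi(Y)|$.

Finally, $m_{Q_{f_i}}(t)\to m_{\operatorname{law}(X')}(t)$ for each $t$. These have norms at most $C\,\mathbb E\min(1,(|Y|+2T)/t)$. By Minkowski's inequality and $\mathbb E|Y|^{q/2}<\infty$, this bound is square integrable against $t^{q-1}dt$. Hence $\|Q_{f_i}-\operatorname{law}(X')\|\to0$ by (1). Take $i$ large. ∎

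### B.4 Proof of Proposition 4

Let $f^*$ be given by Proposition 3. It belongs to $\mathcal G(A,B)$. For a trained generator $f$, write
$$H=Q_f-P,\quad H^*=Q_{f^*}-P,\quad N=\hat P-P,\quad u=T^\alpha,\quad x=T^{\alpha-q/2}\|H\|.$$
We have $T^{\alpha-q/2}\|H^*\|\le\omega$ and
$$\|H-N\|^2\le\|H^*-N\|^2+1/n.\tag{7}$$
By Proposition 2, it suffices to prove that $x\le C(\omega+\sigma)$.

*The case $s\le1$.* From (7), $\|H\|\le\|H^*\|+2\|N\|+n^{-1/2}$. Splitting the observations at $|X|=n^\xi$ gives
$$\mathbb E\|N\|\le\Big(\tfrac2n\,\mathbb E\big[|X|^q;|X|\le n^\xi\big]\Big)^{1/2}+2\sqrt2\,\mathbb E\big[|X|^{q/2};|X|>n^\xi\big].\tag{8}$$
This is at most $Cn^{-1/2}$ if $s<1$, and at most $C(\log n/n)^{1/2}$ if $s=1$. Take $\sigma=u^{1-s/2}(\|N\|+n^{-1/2})$.

*The case $1<s<2$.* Here $\alpha<q\le1$. The norm $\|N\|$ is now too large for the preceding argument, so we expand (7):
$$\|H\|^2\le\|H^*\|^2+2\langle H,N\rangle-2\langle H^*,N\rangle+1/n.\tag{9}$$
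Define
$$\sigma_1^2=T^{2\alpha-q}\int_0^T\|m_N(t)\|_2^2\,t^{q-1}dt,\qquad\sigma_2=T^{2\alpha-q}\int_T^\infty\|m_N(t)\|_2\,t^{q-\alpha-1}dt.$$

By Proposition 2 and (2), Lemma 1 applies to $H$ with $\eta=C(x+\omega)$. Thus $\|m_H(t)\|_2\le C(x+\omega)t^{-\alpha}$ for $t\ge T$. In the polarized form of (1), use this bound above $T$ and Cauchy–Schwarz below $T$. This gives
$$T^{2\alpha-q}|\langle H,N\rangle|\le Cx\sigma_1+C(x+\omega)\sigma_2.$$
The same bound holds for $H^*$, with $\omega$ in place of $x$. Hence (9) yields
$$x^2\le\omega^2+C(x+\omega)(\sigma_1+\sigma_2)+u^{2-s}/n.$$
It follows that $x\le C(\omega+\sigma)$, with $\sigma=\sigma_1+\sigma_2+(u/n)^{1/2}$.

It remains to bound $\mathbb E\sigma$. We have $\|m_{\delta_y}(t)\|_2\le\min(2,|y|/t)$. The tail bound on $P$ and $\alpha<1$ then give, for all $t>0$,
$$\mathbb E\|m_N(t)\|_2^2\le\frac{Ct^{-\alpha}}n,\qquad\mathbb E\|m_N(t)\|_2\le C\min\big((nt^\alpha)^{-1/2},\,t^{-\alpha}\big).\tag{10}$$
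Since $q>\alpha$, we get $\mathbb E\sigma_1^2\le Cu/n$. Substituting $v=t^\alpha$,
$$\mathbb E\sigma_2\le Cu^{2-s}\Big(n^{-1/2}\int_u^nv^{s-5/2}dv+\int_n^\infty v^{s-3}dv\Big)\le C\sigma_n(u).\qquad∎$$

### B.5 Proof of Theorem 1

(a) Fix $M\ge1$ and take $T=MB_n^{1/(p-\alpha)}$. Then $\omega=M^{\alpha-p}$, which exceeds $C_0D(T)$ for large $n$. The hypothesis on $B_n$ implies that $T^\alpha/n\to0$ and $\sigma_n(T^\alpha)\to0$. By Proposition 4,
$$\operatorname{Err}(Q_{f_n},P)\le CM^{\alpha-p}+o_P(1).$$
Since $M$ is arbitrary, the error tends to zero in probability.

Given $R$ and $\eta>0$, choose smooth functions $\varphi^-\le1_R\le\varphi^+$ with $\mu(\varphi^+-\varphi^-)<\eta$, both zero near the origin and constant near infinity. This is possible because $\mu(\partial R)=0$ and $\mu(|x|>y)\to0$ as $y\to\infty$. After a dilation, each is a multiple of a member of $\mathcal S_0$. Hence, for all $t$,
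$$t^\alpha|Q_{f_n}(tR)-P(tR)|\le P_t(\varphi^+-\varphi^-)+C_{R,\eta}\operatorname{Err}(Q_{f_n},P).$$
The first term is below $\eta$ for large $t$, and $t^\alpha P(tR)\to\mu(R)>0$. The claim follows.

(b) The empirical law has bounded support. The bracket defining $L(Q_f)$ is therefore $k(X,X')$ plus a bounded term, where $X,X'\sim Q_f$.

Suppose that some $v_j\ne0$. Let $V$ be the open cone of half-angle $30^\circ$ around $v_j$. By Proposition 1, $Q_f(V\cap\{|x|>t\})\ge c_ft^{-\alpha}$ for large $t$, with $c_f>0$. For $x,x'\in V$ we have $|x-x'|\le\max(|x|,|x'|)$, and so $k(x,x')\ge\min(|x|,|x'|)^q$. Since $k\ge0$ and $q\ge2\alpha$,
$$\mathbb Ek(X,X')\ge c_f^2\,q\int^\infty t^{q-1-2\alpha}dt=\infty .$$

Finite loss thus forces $\mu_f=0$. Proposition 1 then gives $t^\alpha Q_f(tR)\to0$. Trained generators have finite loss, because the zero generator does. ∎

### B.6 Proof of Theorem 2

Put $T=n^{\kappa/r}$ and $u=T^\alpha$, so that $T^{-r}=u^{-\rho}=n^{-\kappa}$ and $u=o(n)$. The exponent $\kappa$ is exactly the one for which $\sigma_n(u)=u^{-\rho}$, apart from the logarithms. Part (a) follows from Proposition 4 and $D(T)\le CT^{-r}$.

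**A family of perturbations.** Take $m=1$. For any $T\ge1$ and $0\le\varepsilon\le T^{-r}$, let $P^\varepsilon$ be the law generated by
$$f_\varepsilon(z)=\lambda\big(z+\varepsilon(z-T)_+\big)e_1,$$
where $\lambda>0$ is a small constant. The ratio $\Lambda(z)=(dP^\varepsilon/dP^0)(\lambda ze_1)$ equals 1 for $z\le T$. For $z>T$,
$$\Lambda(z)=(1+\varepsilon)^\alpha\Big(1+\varepsilon\frac{1+T}{1+z}\Big)^{-\alpha-1}.$$
Consequently
$$|\Lambda(z)-1|\le C\varepsilon1_{\{z>T\}},\qquad|\Lambda(z)-(1+\varepsilon)^\alpha|\le C\varepsilon\min(1,T/z).\tag{11}$$

Since $\varepsilon\min(1,T/z)\le z^{-r}$, the density of $P^\varepsilon$ in the variable $z$ is $(1+\varepsilon)^\alpha\alpha z^{-\alpha-1}(1+O(z^{-r}))$, uniformly in $z>0$, $T$ and $\varepsilon$. Its tail measure is $(1+\varepsilon)^\alpha\mu^0$, where $\mu^0$ is the tail measure of $P^0$. Moreover, $P^\varepsilon(|x|>t)\le(2\lambda/t)^\alpha$ and $\Delta_t\le C\lambda^{\alpha+r}t^{-r}$.

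Fix $\lambda\le\min(1,A/2)$ small enough that every $P^\varepsilon$ belongs to $\mathcal P(\rho,K)$. If $s<1$, also require $2\lambda^q\mathbb EZ^q\le1/8$.

Fix a nonnegative $\varphi\in\mathcal S_0$ supported in $\{1\le|x|\le2\}$, with $\mu^0\varphi>0$. We have
$$\operatorname{Err}(P^\varepsilon,P^0)\ge c\varepsilon,\qquad\|P^\varepsilon-P^0\|\le C\varepsilon T^{q/2-\alpha},\qquad b(f_\varepsilon)\le C\varepsilon T^{p-\alpha}.\tag{12}$$
For the first bound, test against $\varphi$ and let $t\to\infty$. The second follows from (11) and $\|H\|\le\int\|\delta_x\|\,d|H|(x)$. The third follows from (3) and $|f_\varepsilon(z)-f_\varepsilon^0(z)|=\lambda\varepsilon\min(z,T)$.

**Part (c).** For this part, take $T^\alpha=n^{1/(2\rho+1)}$ and $\varepsilon=T^{-r}$. By (11),
$$\chi^2(P^\varepsilon,P^0)\le C\varepsilon^2T^{-\alpha}=C/n.$$
The Kullback–Leibler divergence between the two sample laws is thus at most $C$. Every test between them has error probability at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Since Err obeys the triangle inequality, (12) proves (c).

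This also proves (b) when $1\le s\le3/2$. Apply (c) to the first trained generator in a fixed countable list whose laws are $\|\cdot\|$-dense among those of $\mathcal G(A,B)$.

For the rest of (b), return to $T=n^{\kappa/r}$. Let $c_1>0$ be a small constant.

**Small budgets: $B\le c_1T^{p-\alpha-r}$.** Take $P=P^\varepsilon$ with $\varepsilon=T^{-r}$, and put $t=\lambda T/2$. The laws $P^\varepsilon$ and $P^0$ agree on $\{|x|\le\lambda T\}$. Hence $P_t\varphi=\mu^0\varphi+O(1/T)$, whereas $P_{t'}\varphi\to(1+\varepsilon)^\alpha\mu^0\varphi$ as $t'\to\infty$. These two values differ by at least $c\varepsilon$.

Now apply Proposition 1 with an exponent $r'\in(r,r_0)$. For any $f\in\mathcal G(A,B)$, the corresponding two values differ by at most $Cc_1\varepsilon+CT^{-r'}$. If $c_1$ is small and $n$ is large, every generator in the class therefore has $\operatorname{Err}(Q_f,P)\ge c\varepsilon$.

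**Large budgets: $B>c_1T^{p-\alpha-r}$.** Take $P=P^0$ and $\varepsilon=c_2T^{-r}$. For small $c_2$, (12) gives $f_\varepsilon\in\mathcal G(A,B)$. Write $H=P^\varepsilon-P^0$ and $N=\hat P-P^0$.

*Suppose that $s<1$.* By (12), $\|H\|\le Cc_2n^{-1/2}\le\frac12n^{-1/2}$ for small $c_2$. Also $\mathbb E\|N\|^2\le1/(8n)$ by the choice of $\lambda$. With probability at least $1/2$, we thus have $\|N\|\le\frac12n^{-1/2}$, and so $L(P^\varepsilon)\le1/n$. On this event $f_\varepsilon$ is trained, and its error is at least $c\varepsilon$.

*Suppose that $3/2<s<2$.* We first show that, with probability bounded below, $P^\varepsilon$ has a substantially smaller loss than the true law. Decompose
$$H=\big((1+\varepsilon)^\alpha-1\big)P^0+H',\qquad H'=\big(\Lambda-(1+\varepsilon)^\alpha\big)P^0.$$

The quantity $\langle P^0,N\rangle$ is the centered sample mean of $\beta(x)=\int k(x,y)\,dP^0(y)\ge0$. Since $\alpha<q\le1$, scaling and dominated convergence give $\beta(x)\le C|x|^{q-\alpha}$ and $\beta(ye_1)\sim cy^{q-\alpha}$ as $y\to\infty$. Thus $\Pr(\beta(X)>y)\sim cy^{-1/(s-1)}$, with $1<1/(s-1)<2$. By the stable central limit theorem (Feller, 1971, XVII.5), $n^{2-s}\langle P^0,N\rangle$ converges to a nondegenerate stable law with mean zero. So it exceeds some $c>0$ with probability bounded below.

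Likewise, $\langle H',N\rangle$ is the centered sample mean of $\int k(x,y)\,dH'(y)$. By (11), this function is bounded in absolute value by
$$C\varepsilon\,\mathbb E\big[\min(|x|,Z)^q\min(1,T/Z)\big]\le C\varepsilon\min(|x|,T)^{q-\alpha}.$$
Since $2(q-\alpha)>\alpha$,
$$\operatorname{Var}\langle H',N\rangle\le C\varepsilon^2T^{2q-3\alpha}/n=C\varepsilon^2n^{2s-4}(u/n)^{2s-3}=o(\varepsilon^2n^{2s-4}).$$

Finally, (12) and $T^{-r}=(u/n)^{2-s}$ give $\|H\|^2\le Cc_2\varepsilon n^{s-2}$. For small $c_2$, with probability bounded below,
$$L(P^0)-L(P^\varepsilon)=2\langle H,N\rangle-\|H\|^2\ge c\varepsilon n^{s-2}.\tag{13}$$

We now show that no accurate generator can gain this much. By the second claim of Lemma 1, every generator satisfies
$$L(P^0)-L(Q_f)\le2\langle Q_f-P^0,N\rangle\le C\operatorname{Err}(Q_f,P^0)\,I,\tag{14}$$
where $I=\int_0^\infty\|m_N(t)\|_2\,t^{q-\alpha-1}dt$. By (10) and $3/2<s<2$, we have $\mathbb EI\le Cn^{s-2}$. By Markov's inequality, (13) and $I\le Cn^{s-2}$ hold together with probability bounded below, once $C$ is large.

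Every trained generator has $L(Q_f)\le L(P^\varepsilon)+1/n$. Also $1/n=o(\varepsilon n^{s-2})$, because $\kappa$ and $2-s$ are both less than $1/2$. Comparing (13) with (14) gives $\operatorname{Err}(Q_f,P^0)\ge c\varepsilon$ for every trained generator. ∎

### B.7 Proof of Theorem 3

Here $\alpha=q=1$, $r=\rho$, and constants may depend on $\boldsymbol\xi$ and $\varphi$. Condition on estimates that lie within $\delta=\delta_n$ of the true indexes. Let $X=\mathit{pow}(W,1/\boldsymbol\xi)$ have law $P$, and let $\Gamma=\mathit{pow}(\cdot,\boldsymbol\xi/\hat{\boldsymbol\xi})$. The training points are copies of $\Gamma(X)$, and
$$\mathit{pow}(\hat W,1/\boldsymbol\xi)=\Gamma^{-1}(f(Z)).$$
The exponents of $\Gamma$ and $\Gamma^{-1}$ are $1+O(\delta)$. We will use the inequality
$$|y^{1+h}-y|\le|h|\,|\log y|\max(y,y^{1+h})\qquad(y>0).\tag{15}$$

*An auxiliary law.* Let $X^\circ=\Gamma(X)$ if $|X|\le n^2$, and $X^\circ=X$ otherwise. Call its law $P^\circ$. With probability at least $1-K/n$, the training sample coincides with a sample from $P^\circ$.

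Put $\eta=\delta\log n$. By (15), $|X^\circ-X|\le C\eta(1+|X|)$. For large $n$, the law $P^\circ$ is therefore of Pareto type with constant $\max(1,2K)$. It has the same tail measure $\mu$ as $P$, so the condition on $A$ in Proposition 3 still holds. For $t\ge1$,
$$\Delta_t(P^\circ,\mu)\le Kt^{-\rho}+t\,\mathbb E\big[\min(2,C\eta|X|/t);\,|X|>t/2\big]\le Kt^{-\rho}+C\eta\log(1/\eta).$$
Hence $P^\circ$ has $D(T)\le C(T^{-\rho}+\delta\log^2n)$.

*The selected generator.* Set
$$\ell=\frac{\log^2n}n,\qquad\omega=\ell^{\rho/(2\rho+1)}+\delta\log^2n,\qquad T=\frac{M\omega^2}\ell,$$
where $M\ge1$ is a constant. Then $T^{-\rho}\le\omega$, so $D(T)\le C\omega$ with $C$ independent of $M$. For large $M$, Proposition 3 gives an $f^*$ with
$$b(f^*)\le C\omega T^{p-1},\qquad\|Q_{f^*}-P^\circ\|\le C\omega T^{-1/2}\le\sqrt\ell/2 .$$

By (8), $\|\hat P-P^\circ\|\le\sqrt\ell/2$ with probability tending to one. On this event $f^*$ is feasible. The selected generator then satisfies $b(f)\le1+C\omega T^{p-1}$ and $\|Q_f-P^\circ\|\le2\sqrt\ell$. By Proposition 2,
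$$\operatorname{Err}(Q_f,P^\circ)\le C\big(\sqrt{T\ell}+T^{1-p}+\omega\big)\le C\omega.\tag{16}$$

*Undoing the power map.* Let $1\le t\le e^{1/\delta}$. The difference $\varphi(\Gamma^{\pm1}(x)/t)-\varphi(x/t)$ vanishes unless $ct\le|x|\le Ct$. By (15), it is at most $C\delta\log(et)$ in absolute value there. This annulus has probability at most $C/t$ under $P$ and $P^\circ$. The same holds under $Q_f$, by (16) applied to a smooth function that dominates its indicator.

Therefore replacing $\Gamma^{-1}(f(Z))$ by $f(Z)$, and $X$ by $X^\circ$, changes the left side of the claimed inequality by at most $C\delta\log(et)$. After these replacements it is at most $C\omega$, by (16). ∎
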